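# A Short Proof of the Sharp Transient Time of Distributed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns distributed stochastic gradient descent (DSGD) for minimizing an average of $n$ smooth, strongly convex functions over a network with spectral gap $1-\rho_w$. Pu, Olshevsky and Paschalidis proved that DSGD attains the centralized rate after a transient time of order $n/(1-\rho_w)^2$, and that this order is sharp. We give a short, self-contained proof of their non-asymptotic bound, with the same stepsizes, noise model and leading constant. The proof consists of three one-step inductions. It needs no preliminary rate for the optimization error and never unrolls a recursion. The resulting bound has explicit constants and holds from the first iteration. The matching lower bound follows from a scalar monotonicity argument.

## I. Introduction

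We study a network of $n$ agents that cooperate to solve

$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

The function $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is private to agent $i$. We write $x_*$ for the minimizer. At iteration $k$, agent $i$ holds a vector $x_i(k)$ and observes a noisy gradient $g_i(k)$.

**Assumption 1.** Let $\mathcal F(k)$ be generated by the iterates up to time $k$. Given $\mathcal F(k)$, the errors $g_i(k)-\nabla f_i(x_i(k))$ are independent across agents and have mean zero. For some $\sigma>0$ and $M\ge0$,

$$\mathbb E\big[|g_i(k)-\nabla f_i(x_i(k))|^2\mid\mathcal F(k)\big]\le\sigma^2+M|\nabla f_i(x_i(k))|^2 .$$

In DSGD, each agent takes a stochastic gradient step and then averages with its neighbors. Pu, Olshevsky and Paschalidis [1] analyzed this method with the stepsizes

$$\alpha_k=\frac{\theta}{\mu\tilde k},\qquad \tilde k:=k+K,\qquad K:=\left\lceil\frac{2\theta(1+M)L^2}{\mu^2}\right\rceil, \tag{2}$$

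which do not depend on the network. To state their result, let

$$A:=\sum_{i}|x_i(0)-x_*|^2,\qquad B:=\sum_{i}|\nabla f_i(x_*)|^2,$$

$$\bar M:=\sigma^2+\frac{2MB}{n},\qquad \Gamma:=\frac{\theta^2\bar M}{(2\theta-1)n\mu^2}.$$

Their main theorem [1, Theorem 1] says that, for $\theta>2$ and $\tilde k\ge\max\{2K,16/(1-\rho_w^2)\}$,

$$\frac1n\sum_{i=1}^n\mathbb E|x_i(k)-x_*|^2\le\frac{\Gamma}{\tilde k}+\mathcal O\!\left(\frac{\sqrt{A+B+n}}{n(1-\rho_w)}\right)\frac1{\tilde k^{1.5}}+\mathcal O\!\left(\frac{A+B+n}{n(1-\rho_w)^2}\right)\frac1{\tilde k^{2}}. \tag{3}$$

The constants in $\mathcal O(\cdot)$ depend only on $\theta,\mu,L,\sigma,M$. The term $\Gamma/\tilde k$ is the rate of centralized stochastic gradient descent (SGD). When $A+B=\mathcal O(n)$, it dominates after a *transient time* of $\mathcal O(n/(1-\rho_w)^2)$ iterations, and this order cannot be improved [1, Corollary 2 and Theorem 3]. We give short proofs of (3) and of both statements about the transient time.

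### A. Related Works

The proof of (3) in [1] rests on thirteen lemmas and a corollary. After bounding the iterates and the consensus error, it treats the optimization error twice. A first pass gives an $\mathcal O(1/k)$ rate with a suboptimal constant, and a second pass uses that rate to recover $\Gamma$. Both passes unroll a recursion and estimate the resulting products and sums. The survey [2] sketches the argument for bounded noise variance but quotes the key estimates from [1]. The work in [3] also goes through a preliminary rate to obtain the transient time of a different algorithm.

Other analyses establish different statements. The paper [4] covers changing topologies and has a better dependence on the spectral gap in its higher-order noise term. It bounds the error of the network average, up to constant and logarithmic factors, with a stepsize tuned to the target accuracy. See [5] for a refinement. The work in [6] obtains linear speedup for the local iterates with a constant stepsize and higher-order smoothness. An elementary contraction framework appears in [7]. Its noisy contraction theorem uses only the total noise variance, so it does not by itself give the factor $1/n$ in $\Gamma$. We know of no earlier proof of (3) other than that of [1].

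Several ingredients below are borrowed. The order of the estimates comes from [1], whose uniform bound builds on [8]. Root-mean-square norms and an invariant ball are used in [7], and an unsquared consensus recursion is used for exact gradients in [9]. Applying strong convexity where the gradients are evaluated is the perturbed iterate idea of [10]. Our last induction is of the classical type going back to Chung [11]. The hard instance is that of [1], which credits [12].

### B. Main Contribution

Our contribution is a proof that treats the optimization error only once. The disagreement among agents and the state dependence of the noise enter its recursion through a single term, which is *linear* in the root-mean-square error. We absorb this term at the cost of a fraction $\varepsilon$ of the contraction. The parameter $\varepsilon$ is held fixed during the induction and chosen afterwards, separately for each $k$. This choice yields both the exact constant $\Gamma$ and the $\tilde k^{-1.5}$ term in (3). The preliminary rate, the product estimates and the comparisons of sums with integrals all become unnecessary.

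The two supporting estimates take a few lines each and need no burn-in period. As a result, we obtain (3) for all $k\ge0$ and all $\theta>1$. No result from the literature is used in the proofs.

### C. Notation

The Euclidean norm is $|\cdot|$. For square-integrable random $n\times p$ matrices with rows $y_i$ and $z_i$, we use

$$\langle\mathbf y,\mathbf z\rangle:=\frac1n\sum_{i=1}^n\mathbb E[y_i\cdot z_i],\qquad\|\mathbf y\|^2:=\langle\mathbf y,\mathbf y\rangle .$$

Thus $\|\cdot\|$ includes both the expectation and the average over agents. The matrices $\mathbf J:=\frac1n\mathbf 1\mathbf 1^\intercal$ and $\mathbf P:=\mathbf I-\mathbf J$ act as complementary orthogonal projections.

**Assumption 2.** The mixing matrix $\mathbf W=[w_{ij}]$ is doubly stochastic, and the spectral norm $\rho_w$ of $\mathbf W-\mathbf J$ is less than $1$.

Since $\mathbf J\mathbf W=\mathbf J$ and $\mathbf P\mathbf W=(\mathbf W-\mathbf J)\mathbf P$, every $\mathbf y$ satisfies

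$$\mathbf J\mathbf W\mathbf y=\mathbf J\mathbf y,\qquad\|\mathbf P\mathbf W\mathbf y\|\le\rho_w\|\mathbf P\mathbf y\|,\qquad\|\mathbf W\mathbf y\|\le\|\mathbf y\|. \tag{4}$$

Section II describes the algorithm and bounds its gradients. Section III proves the two supporting estimates. Section IV contains the main results, and Section V concludes.

## II. Distributed Stochastic Gradient Descent

Starting from arbitrary deterministic vectors $x_i(0)$, DSGD performs the update

$$x_i(k+1)=\sum_{j=1}^n w_{ij}\big(x_j(k)-\alpha_kg_j(k)\big).$$

**Assumption 3.** There are constants $0<\mu\le L$ such that, for all $i$, $x$ and $y$,

$$(\nabla f_i(x)-\nabla f_i(y))\cdot(x-y)\ge\mu|x-y|^2,\qquad|\nabla f_i(x)-\nabla f_i(y)|\le L|x-y|.$$

Assumptions 1–3 are in force throughout. Let $\mathbf e_k$ have rows $x_i(k)-x_*$, let $\mathbf g_k$ have rows $g_i(k)/\mu$, and put $\eta_k:=\mu\alpha_k$. The algorithm becomes

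$$\mathbf e_{k+1}=\mathbf W(\mathbf e_k-\eta_k\mathbf g_k). \tag{5}$$

The total error, the optimization error and the consensus error are

$$r_k:=\|\mathbf e_k\|,\qquad u_k:=\|\mathbf J\mathbf e_k\|,\qquad v_k:=\|\mathbf P\mathbf e_k\|.$$

The left-hand side of (3) is $r_k^2=u_k^2+v_k^2$.

### A. Preliminary Results

Define positive constants $\ell$, $\tau$ and $s$ by

$$\ell^2:=\frac{(1+M)L^2}{\mu^2},\qquad\tau^2:=\frac{\sigma^2+(1+M)B/n}{\mu^2},\qquad s^2:=\frac{\sigma^2+MB/n}{n\mu^2}.$$

Note that $\ell\ge1$ and $s\le\tau$. The following lemma contains everything the upper bound needs about the functions and the noise.

**Lemma 1.** For all $k\ge0$,

$$\langle\mathbf e_k,\mathbf g_k\rangle\ge r_k^2-\tau r_k,\qquad\|\mathbf g_k\|\le\tau+\ell r_k, \tag{6}$$

$$\langle\mathbf J\mathbf e_k,\mathbf g_k\rangle\ge r_k^2-\ell v_kr_k,\qquad\|\mathbf J\mathbf g_k\|\le s+\ell r_k. \tag{7}$$

*Proof.* Drop the index $k$ and put $\kappa:=L/\mu\le\ell$. Write $\mathbf g=\mathbf h+\mathbf d+\boldsymbol\nu$, where $\mathbf h$ has rows $\nabla f_i(x_*)/\mu$, $\mathbf d$ has rows $(\nabla f_i(x_i)-\nabla f_i(x_*))/\mu$, and $\boldsymbol\nu$ is the noise. Optimality of $x_*$ and Assumption 3 give

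$$\mathbf J\mathbf h=0,\qquad\langle\mathbf e,\mathbf d\rangle\ge r^2,\qquad\|\mathbf d\|\le\kappa r.$$

By Assumption 1, $\boldsymbol\nu$ is orthogonal to every square-integrable $\mathcal F(k)$-measurable matrix. Since $\|\mathbf h\|\le\tau$, both inner product bounds follow by Cauchy–Schwarz from

$$\langle\mathbf e,\mathbf g\rangle=\langle\mathbf e,\mathbf d\rangle+\langle\mathbf e,\mathbf h\rangle,\qquad\langle\mathbf J\mathbf e,\mathbf g\rangle=\langle\mathbf e,\mathbf d\rangle-\langle\mathbf P\mathbf e,\mathbf d\rangle .$$

Assumption 1 also gives $\|\boldsymbol\nu\|^2\le\sigma^2/\mu^2+M\|\mathbf h+\mathbf d\|^2$ and, by independence, $\|\mathbf J\boldsymbol\nu\|^2=\|\boldsymbol\nu\|^2/n$. Hence

$$\|\mathbf g\|^2=\|\mathbf h+\mathbf d\|^2+\|\boldsymbol\nu\|^2\le\frac{\sigma^2}{\mu^2}+(1+M)(\|\mathbf h\|+\kappa r)^2\le(\tau+\ell r)^2,$$

$$\|\mathbf J\mathbf g\|^2=\|\mathbf J\mathbf d\|^2+\frac{\|\boldsymbol\nu\|^2}{n}\le\kappa^2r^2+\frac{\sigma^2}{n\mu^2}+\frac Mn(\|\mathbf h\|+\kappa r)^2\le(s+\ell r)^2 .$$

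The last step in each line compares the coefficients of $1$, $r$ and $r^2$, using $\|\mathbf h\|^2=B/(n\mu^2)$. ∎

## III. Analysis

We now fix $\theta>1$ and use the stepsizes (2). Then

$$K\ge2\theta\ell^2,\qquad K\ge3,\qquad\eta_k=\frac{\theta}{\tilde k}\le\frac1{2\ell^2}\le\frac12 . \tag{8}$$

### A. Uniform Bound

**Lemma 2.** For all $k\ge0$, we have $r_k\le R:=\max\{\sqrt{A/n},\,3\tau\}$ and $\|\mathbf g_k\|\le\frac43\ell R$.

*Proof.* Clearly $r_0\le R$. If $r_k\le R$, then (6) gives $\|\mathbf g_k\|\le\frac43\ell R$. By (4)–(6) and (8),

$$\begin{aligned}r_{k+1}^2\le\|\mathbf e_k-\eta_k\mathbf g_k\|^2&\le(1-2\eta_k)r_k^2+2\eta_k\tau r_k+\tfrac{16}9\eta_k^2\ell^2R^2\\&\le\big(1-2\eta_k+\tfrac23\eta_k+\tfrac89\eta_k\big)R^2\le R^2 .\qquad∎\end{aligned}$$

### B. Sublinear Rate of Consensus

**Lemma 3.** For all $k\ge0$, we have $\tilde kv_k\le D:=KR/(1-\rho_w)$.

*Proof.* The case $k=0$ holds because $v_0\le R$. By (4) and (5), $v_{k+1}\le\rho_wv_k+\eta_k\|\mathbf g_k\|$. Lemma 2 and (8) give $\theta\|\mathbf g_k\|\le\frac23KR$ and $v_{k+1}\le R\le\frac13KR$. So if $\tilde kv_k\le D$, then

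$$(\tilde k+1)v_{k+1}\le\rho_w\tilde kv_k+\theta\|\mathbf g_k\|+v_{k+1}\le\rho_wD+KR=D.\qquad∎$$

## IV. Main Results

The network enters the final bound only through the constant

$$H:=\frac{2\theta\ell D}{\theta-1}=\mathcal O\!\left(\frac{\sqrt{A+B+n}}{\sqrt n\,(1-\rho_w)}\right), \tag{9}$$

whose order follows from $R^2\le A/n+9\tau^2$.

**Theorem 1.** Let Assumptions 1–3 hold, and use the stepsizes (2) with $\theta>1$. For all $k\ge0$ and all $\varepsilon\in(0,1]$,

$$\frac1n\sum_{i=1}^n\mathbb E|x_i(k)-x_*|^2\le(1+\varepsilon)\frac{\theta^2s^2}{(2\theta-1)\tilde k}+\frac{H^2}{\varepsilon\tilde k^2}. \tag{10}$$

*Proof.* Write $t=\tilde k$. By (4) and (5), $\mathbf J\mathbf e_{k+1}=\mathbf J\mathbf e_k-(\theta/t)\mathbf J\mathbf g_k$. Expanding the square and using (7),

$$u_{k+1}^2\le u_k^2-\frac{2\theta}{t}r_k^2+\frac{\theta^2s^2}{t^2}+\Big[2\theta\ell\,tv_k+\theta^2(2s\ell+\ell^2r_k)\Big]\frac{r_k}{t^2}. \tag{11}$$

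The bracket is at most $3\theta\ell D$. Indeed, $tv_k\le D$ by Lemma 3, while $s\le R/3$, Lemma 2 and (8) give $\theta(2s\ell+\ell^2r_k)\le2\theta\ell^2R\le D$.

Set

$$\gamma:=2\theta-\varepsilon(\theta-1),\qquad a:=\frac{\theta^2s^2}{\gamma-1},\qquad b:=\frac{9H^2}{16\varepsilon}.$$

By the inequality of arithmetic and geometric means,

$$\frac{3\theta\ell Dr_k}{t^2}\le\frac{\varepsilon(\theta-1)r_k^2}{t}+\frac{(\theta-1)b}{t^3}.$$

Insert this in (11), and use $r_k\ge u_k$ and $\theta-1\le\gamma-2$, to get

$$u_{k+1}^2\le\Big(1-\frac\gamma t\Big)u_k^2+\frac{(\gamma-1)a}{t^2}+\frac{(\gamma-2)b}{t^3}. \tag{12}$$

We claim that $u_k^2\le a/t+b/t^2$. This holds at $k=0$ because $Ku_0\le D\le H/2\le\sqrt b$. If it holds at $k$, then (12) and $\gamma\le2\theta\le t$ give

$$u_{k+1}^2\le a\,\frac{t-1}{t^2}+b\,\frac{t-2}{t^3}\le\frac a{t+1}+\frac b{(t+1)^2},$$

since $(t-1)(t+1)\le t^2$ and $(t-2)(t+1)^2\le t^3$. This proves the claim.

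Adding $v_k^2\le D^2/t^2$ gives $r_k^2\le a/t+(b+D^2)/t^2$. Now (10) follows from $b+D^2\le H^2/\varepsilon$ and

$$\gamma-1\ge(2\theta-1)\Big(1-\frac\varepsilon2\Big)\ge\frac{2\theta-1}{1+\varepsilon}.\qquad∎$$

The iterates do not depend on $\varepsilon$, so we may choose a different $\varepsilon$ for each $k$. This gives the main theorem of [1].

**Corollary 1.** Under the hypotheses of Theorem 1, for all $k\ge0$,

$$\frac1n\sum_{i=1}^n\mathbb E|x_i(k)-x_*|^2\le\frac\Gamma{\tilde k}+\frac{2\theta\sigma H}{\mu\sqrt{(2\theta-1)n}}\cdot\frac1{\tilde k^{1.5}}+\frac{H^2}{\tilde k^2}.$$

In particular, by (9), the bound (3) holds for all $\theta>1$ and all $k\ge0$.

*Proof.* Put

$$\beta_1:=\frac{\theta\sigma}{\mu\sqrt{(2\theta-1)n\tilde k}},\qquad\beta_2:=\frac H{\tilde k}.$$

Since $(1+\varepsilon)n\mu^2s^2\le\bar M+\varepsilon\sigma^2$, Theorem 1 gives $r_k^2\le\Gamma/\tilde k+\varepsilon\beta_1^2+\beta_2^2/\varepsilon$. With $\varepsilon=\beta_2/(\beta_1+\beta_2)$, the last two terms sum to at most $2\beta_1\beta_2+\beta_2^2$. ∎

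*Remark 1.* In the arXiv version of [1], the coefficient of $\tilde k^{-1.5}$ is a multiple of $\sqrt{c_2\hat V}/n$, where $c_2=\mathcal O((A+B+n)/n)$ and $\hat V=\mathcal O((A+B+n)/(1-\rho_w)^2)$. These estimates give the order stated in (3) when $A+B=\mathcal O(n)$. In general they leave an extra factor $\sqrt{(A+B+n)/n}$. Corollary 1 gives the stated order for all $A$ and $B$.

### A. Comparison with Centralized Implementation

Centralized SGD with $n$ samples per step is the case $\mathbf W=\mathbf J$ with a common initial point. Corollary 1 therefore gives the same leading term $\Gamma/\tilde k$ for both methods. For a fixed $C>1$, define the transient time

$$K_T(C):=\min\{k_0\ge0:\ r_k^2\le C\,\Gamma/\tilde k\ \text{ for all }k\ge k_0\}.$$

**Corollary 2 (Transient Time).** Under the hypotheses of Theorem 1, for every $\varepsilon\in(0,1]$,

$$K_T(1+2\varepsilon)\le\left\lceil\frac{H^2}{\varepsilon^2\Gamma}\right\rceil=\mathcal O\!\left(\frac{A+B+n}{\varepsilon^2(1-\rho_w)^2}\right).$$

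For fixed $\varepsilon$ and $A+B=\mathcal O(n)$, this is $\mathcal O(n/(1-\rho_w)^2)$.

*Proof.* The first term in (10) is at most $(1+\varepsilon)\Gamma/\tilde k$. The second is at most $\varepsilon\Gamma/\tilde k$ once $\tilde k\ge H^2/(\varepsilon^2\Gamma)$. The order follows from (9) and $\bar M\ge\sigma^2$. ∎

It remains to show that this order is attained. As in the proof of [1, Theorem 3], we take $\rho_w$ to be an eigenvalue of $\mathbf W$. This is automatic for symmetric positive semidefinite $\mathbf W$ with $n\ge2$, such as a lazy Metropolis matrix.

**Theorem 2.** Fix $\theta>1$, $\sigma>0$, $M\ge0$ and $C>1$. There are $\rho_0\in(0,1)$ and $c>0$, depending only on these numbers, with the following property. If $\rho_w\ge\rho_0$ is an eigenvalue of $\mathbf W$, then there is a problem with $\mu=L=1$ and $A=B=n$ such that, for any noise satisfying Assumption 1,

$$K_T(C)\ge\frac{cn}{(1-\rho_w)^2}.$$

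*Proof.* Choose $\mathbf z\in\mathbb R^n$ with $\mathbf W\mathbf z=\rho_w\mathbf z$ and $\sum_iz_i^2=n$. Since $\mathbf 1^\intercal\mathbf W=\mathbf 1^\intercal$ and $\rho_w<1$, we have $\sum_iz_i=0$. Let $p=1$, $f_i(x)=\frac12(x-z_i)^2$ and $x_i(0)=z_i$. Then $x_*=0$ and $A=B=n$.

Taking expectations in (5) shows that $\mathbb E\mathbf e_k=m_k\mathbf z$, where

$$m_0=1,\qquad m_{k+1}=\rho_w\big((1-\eta_k)m_k+\eta_k\big).$$

The map taking $m_k$ to $m_{k+1}$ is increasing. Its fixed point

$$q_k=\frac{\rho_w\theta}{(1-\rho_w)\tilde k+\rho_w\theta}$$

is at most $1$ and decreases with $k$. Hence $m_k\ge q_k$ implies $m_{k+1}\ge q_k\ge q_{k+1}$. By induction and Jensen's inequality, $r_k\ge m_k\ge q_k$ for all $k$.

If $\rho_w\ge\frac12$ and $(1-\rho_w)\tilde k\ge1$, then $q_k\ge1/(3(1-\rho_w)\tilde k)$. Consequently $r_k^2>C\,\Gamma/\tilde k$ whenever

$$\frac1{1-\rho_w}\le\tilde k<T:=\frac1{9C\,\Gamma(1-\rho_w)^2}. \tag{13}$$

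Here $K$ and $n\Gamma=\theta^2(\sigma^2+2M)/(2\theta-1)$ are constants, so $T$ is a constant multiple of $n/(1-\rho_w)^2$. For $\rho_0$ close enough to $1$, we therefore have $T/2\ge\max\{K+1,\,1/(1-\rho_w)\}$. Then $k=\lceil T/2\rceil$ satisfies (13), and so $K_T(C)>T/2$. ∎

## V. Conclusions

The non-asymptotic bound of [1] follows from three inequalities that each step of DSGD preserves: $r_k\le R$, $v_k\le D/\tilde k$ and $u_k^2\le a/\tilde k+b/\tilde k^2$. A fourth, $m_k\ge q_k$, shows that the resulting transient time is sharp. The upper bound uses the gradients only through Lemma 1 and the network only through (4). It therefore also holds for strongly monotone Lipschitz vector fields, and for deterministic time-varying mixing matrices that satisfy (4) with a common $\rho_w$. We have not tried to optimize the dependence on $L/\mu$.
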